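\documentclass[11pt]{article}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage[margin=2.6cm]{geometry}
\usepackage{theorem}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lm}[thm]{Lemma}
\newtheorem{pr}[thm]{Proposition}
\newtheorem{df}[thm]{Definition}
{\theorembodyfont{\upshape}
\newtheorem{rmk}[thm]{Remark}
\newtheorem{examp}[thm]{Example}}
\numberwithin{equation}{section}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Per}{Per}
\DeclareMathOperator{\ch}{ch}
\DeclareMathOperator{\MA}{MA}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\PD}{\mathbb{S}}
\newcommand{\pf}{\noindent\textbf{Proof. }}
\newcommand{\eop}{\hfill$\square$\bigskip}

\begin{document}

\begin{center}
\textbf{CONVERSE CANCELLATION LAWS, NUCLEARITY\\ AND SOME APPLICATIONS}
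\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\bigskip

\noindent{\small\textbf{Abstract:} The R\aa dstr\"om cancellation law and its conic versions deduce $A\subset\cl\conv(B+K)$ from $A+C\subset B+C+K$. We determine when this implication can be reversed by a suitable choice of the bounded set $C$. In a Fr\'echet space, the converse holds for all compact sets $B$ and all closed convex cones $K$ if and only if the space is nuclear. In a Banach space, we characterize the symmetric compact convex sets on whose compact subsets it holds. For an ellipsoid in a Hilbert space, the condition is the summability of the semiaxes. The size of $C$ is governed, with an exact threshold, by an anisotropic Cheeger constant. Applications concern the R\aa dstr\"om embedding and the subdifferentials of set-valued maps with nonconvex values.}

\section{Introduction and notation}

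This paper starts from the conic cancellation laws of Durea and Florea \cite{DF}, which were designed for set optimization. These laws remove a common summand $C$ from an inclusion $A+C\subset B+C+K$, at the price of replacing $B$ by its convex hull. It is observed in \cite[Example 2.12]{DF} that the hull cannot simply be omitted, while \cite[Proposition 2.15]{DF} avoids it when $C$ is small. The question of which sets $C$ may be cancelled is studied in \cite{DSt} and \cite{GP}. Our question concerns the conclusion of the law: is the convex hull exactly what survives cancellation, and how large must $C$ be in order to erase all the nonconvexity of $B$?

In $\R^n$ the first part has a positive answer, since Schneider \cite{Sch75} showed that $B+n\conv B$ is always convex. Further finite dimensional results can be found in \cite{AFS}, \cite{FMMZ} and \cite{Mey}, and related invariant sets appear in the study of error diffusion \cite{AKM}. The summand $n\conv B$ grows with the dimension in every direction, and the infinite dimensional results known to us concern only the asymptotic convexity of Minkowski averages (see \cite{AK}).

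The main result of Section 2 says that the cancellation law has a converse in a Fr\'echet space exactly when the space is nuclear. In a nuclear space, every compact set becomes convex after the addition of a compact convex set. In any other Fr\'echet space, and so in every infinite dimensional Banach space, the converse fails even when $A$ is a singleton. Our tool for the positive part is a variational problem: a convex body which minimizes an anisotropic perimeter minus the volume turns out to convexify $B$. Such Cheeger problems are classical (see \cite{KN}) and have recently been used for vector balancing in \cite{GFL}. The model for our statement is Banaszczyk's characterization of nuclear Fr\'echet spaces by the L\'evy--Steinitz theorem \cite{Ban90}, \cite{Ban93}, and the use of lattices and volumes in the negative part is in the spirit of his work \cite{Ban91}.

In the third section we show that the Cheeger condition is also necessary, with no loss in the constant. Here we use mixed Monge--Amp\`ere measures and the lamination technique of compensated compactness \cite{Tar}. This allows us to describe where the converse remains true in a Banach space. In particular, it holds for all compact subsets of a Hilbert space ellipsoid if and only if the semiaxes are summable. The last section contains consequences for additive maps on compact sets, for the excess, and for the Fr\'echet subdifferential introduced in \cite{DS}.

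\bigskip

All spaces are real, and all the sets we add are nonempty. By $X$ we denote a Fr\'echet space, by $X^*$ its dual, and by $K\subset X$ a closed convex cone, possibly $\{0\}$. A set is $K$-bounded if it is contained in $M+K$ for some bounded $M$. Recall that $\cl\conv B$ is compact whenever $B$ is. For a continuous seminorm $p$ we put $U_p=\{x\mid p(x)<1\}$ and we write $d_p$ for the associated distance. If $X$ is normed, $D_X$ is its closed unit ball and $e(A,B)=\sup_{a\in A}d(a,B)$ is the excess from $A$ to $B$.

In $\R^n$, the volume is $|\cdot|$, and a convex body is a compact convex set with nonempty interior. For a compact set $B$, $h_B$ is its support function and $B^u$ is the set of maximizers of $\langle u,\cdot\rangle$ on $B$; thus $B^0=B$. For compact convex sets $Q,D$ we put
\[
\Per_Q(D)=\lim_{t\downarrow0}\frac{|D+tQ|-|D|}{t}.
\]
This is $n$ times a mixed volume (see \cite[Chapter 5]{Sch14}). It is continuous in $(Q,D)$ for the Hausdorff metric, invariant under translations of either set, and increasing and positively homogeneous in $Q$. If $D$ is a convex body with outer unit normal $\nu$, then $\Per_Q(D)=\int_{\partial D}h_Q(\nu)$. Hence, by the divergence theorem,
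\begin{equation}
\Per_Q(D)\geq(\operatorname{div}T)\,|D|\quad\text{for every affine map }T\text{ with }T(D)\subset Q.\label{trace}
\end{equation}
The Cheeger constant of a convex body $P$ with respect to $Q$ is
\[
\ch(Q,P)=\inf\left\{\frac{\Per_Q(D)}{|D|}\ \Big|\ D\subset P\text{ is a convex body}\right\}.
\]
Clearly, $\ch(sQ,rP)=sr^{-1}\ch(Q,P)$ for $r,s>0$.

\section{Converse cancellation laws}

We first recall the law to be reversed (see \cite[Lemma 1]{Rad} and \cite[Proposition 2.2]{DF}).

\begin{pr}\label{law}
If $A,B,C\subset X$, $C$ is $K$-bounded and $A+C\subset B+C+K$, then
\[
A\subset\cl\conv(B+K).
\]
\end{pr}

The proof in \cite{DF} does not need a norm. Indeed, if $C\subset M+K$ with $M$ bounded, $a\in A$ and $c\in C$, iteration gives $ka+c\in k\conv(B+K)+M$ for all $k\geq1$, and one divides by $k$.

\begin{df}
A convexifier of a compact set $B\subset X$ is a nonempty bounded set $C\subset X$ such that
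\begin{equation}
\cl\conv B+C\subset B+C.\label{cvx}
\end{equation}
\end{df}

\begin{rmk}\label{basic}
The following facts are immediate. A compact convex set $C$ is a convexifier of $B$ if and only if $B+C$ is convex. The translates and the closure of a convexifier are convexifiers. A continuous linear map $L$ takes convexifiers of $B$ to convexifiers of $L(B)$. Finally, if (\ref{cvx}) holds, $c\in C$ and $Y$ is a linear subspace containing $\cl\conv B$, then (\ref{cvx}) also holds for $(C-c)\cap Y$.
\end{rmk}

To reach infinite dimensional spaces, we need convexifiers in $\R^n$ whose size can be prescribed separately in each direction. We prepare their construction with two lemmas.

\begin{lm}\label{contain}
Let $B\subset\R^n$ be finite and let $D$ be a convex body with $\Per_{\conv B}(D)\leq|D|$. Then there is $z\in\R^n$ such that $z-B\subset D$.
\end{lm}

\pf Write $B=\{b_1,\dots,b_N\}$ and suppose that $\bigcap_i(b_i+D)=\emptyset$. Separating the compact convex set $\prod_i(b_i+D)$ from the diagonal of $(\R^n)^N$, we find vectors $u_i$, not all zero, such that $\sum_iu_i=0$ and
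\[
\sum_i\langle u_i,b_i\rangle>s:=\sum_ih_D(-u_i).
\]
The affine functions $\ell_i(x)=\langle u_i,x\rangle+h_D(-u_i)$ are nonnegative on $D$ and their sum is $s$. Since $D$ has interior points, $s>0$. The map $T(x)=s^{-1}\sum_i\ell_i(x)b_i$ sends $D$ into $\conv B$, and $\operatorname{div}T=s^{-1}\sum_i\langle u_i,b_i\rangle>1$. This contradicts (\ref{trace}).\eop

The next proof passes from the faces to the whole set by star-shapedness, as in \cite[Lemma 5.1]{AFS}. Other criteria in terms of faces are given in \cite{Mey}.

\begin{lm}\label{faces}
Let $B\subset\R^n$ be finite and let $C$ be compact and convex. Suppose that for every $u\in\R^n$ there is $z_u$ with $z_u-B^u\subset C^u$. Then $B+C$ is convex.
\end{lm}

\pf We use induction on the dimension of $\conv B+C$, the case of dimension $0$ being trivial. Every pair $(B^u,C^u)$ inherits the hypothesis. Indeed, given $v$, we have $B^{u+\varepsilon v}=(B^u)^v$ for small $\varepsilon>0$. If $x_\varepsilon\in C^{u+\varepsilon v}$, then $\langle v,x_\varepsilon\rangle\geq\langle v,y\rangle$ for all $y\in C^u$, so the cluster points of $x_\varepsilon$ as $\varepsilon\downarrow0$ lie in $(C^u)^v$. Thus a cluster point $z$ of $z_{u+\varepsilon v}$ satisfies $z-(B^u)^v\subset(C^u)^v$.

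By induction, each proper exposed face $\conv B^u+C^u$ of $\conv B+C$ equals $B^u+C^u$. Hence $B+C$ contains the relative boundary of $\conv B+C$. Moreover, $z_0\in b+C$ for all $b\in B$, so $B+C$ is star-shaped with respect to $z_0$. Every point of $\conv B+C$ lies on a segment joining $z_0$ to the relative boundary, and the conclusion follows.\eop

\begin{thm}\label{upper}
Let $B\subset\R^n$ be compact and let $P$ be a convex body with $\ch(\conv B,P)\leq1$. Then there is a compact convex set $C\subset P$ such that $B+C$ is convex.
\end{thm}

\pf Put $Q=\conv B$. Suppose first that $B$ is finite and $\ch(Q,P)<1$. By the Blaschke selection theorem, the function $D\mapsto\Per_Q(D)-|D|$ has a minimizer $C$ among the nonempty compact convex subsets of $P$. The minimum is negative, so $C$ is a convex body. We check the hypothesis of Lemma \ref{faces}. For $u=0$ it follows from Lemma \ref{contain}.

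Let $u$ be a unit vector. For $t<h_C(u)$ close to $h_C(u)$, cut $C$ into the convex bodies
\[
C_t^+=\{x\in C\mid\langle u,x\rangle\geq t\},\qquad C_t^-=\{x\in C\mid\langle u,x\rangle\leq t\},
\]
and put $\Gamma=\{x\in\partial C\mid\langle u,x\rangle>t\}$. In computing perimeters we may translate $Q$ so that $0\in Q^u$. Then $h_Q(u)=h_{Q^u}(-u)=0$, so the common facet of the two bodies contributes neither to $\Per_Q(C_t^-)$ nor to $\Per_{Q^u}(C_t^+)$. By the minimality of $C$,
\[
\Per_{Q^u}(C_t^+)=\int_\Gamma h_{Q^u}(\nu)\leq\int_\Gamma h_Q(\nu)=\Per_Q(C)-\Per_Q(C_t^-)\leq|C|-|C_t^-|=|C_t^+|.
\]
By Lemma \ref{contain}, $C_t^+$ contains a translate of $-B^u$. Letting $t\uparrow h_C(u)$, we see that $C^u$ contains one as well. Hence $B+C$ is convex.

In general, take finite sets $B_j\subset(1-j^{-1})B$ converging to $B$ in the Hausdorff metric. The first part gives compact convex sets $C_j\subset P$ with $B_j+C_j$ convex, and any cluster point of $(C_j)$ has the required property.\eop

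If $\conv B$ is a body, the choice $P=n\conv B$ is allowed, in agreement with Schneider's theorem. What matters for us is that other shapes are allowed too. If $Q$ has width $w_k$ in the $k$th coordinate direction, then testing with the box itself gives
\begin{equation}
\ch\Big(Q,\prod_{k=1}^n[0,M_k]\Big)\leq\sum_{k=1}^n\frac{w_k}{M_k}.\label{box}
\end{equation}
Such bounds pass to the limit in $n$. Let $\pi_n:\R^\N\to\R^n$ be the projection on the first $n$ coordinates.

\begin{pr}\label{product}
Let $B\subset\R^\N$ be compact and let $P\subset\R^\N$ be compact and convex. Suppose that, for every $n$, $\pi_nP$ is a convex body and $\ch(\conv\pi_nB,\pi_nP)\leq1$. Then there is a compact convex set $C\subset P$ such that $B+C$ is convex.
\end{pr}

\pf Let $C_n'\subset\pi_nP$ be given by Theorem \ref{upper} and put $C_n=P\cap\pi_n^{-1}(C_n')$. Since $P$ is compact and metrizable, a subsequence of $(C_n)$ converges in the Hausdorff metric to a nonempty compact set $C\subset P$. The sets $\pi_mC_n$ and $\pi_m(B+C_n)$ are convex for $n\geq m$, hence so are $\pi_mC$ and $\pi_m(B+C)$. It remains to note that every compact set $S\subset\R^\N$ equals $\bigcap_m\pi_m^{-1}(\pi_mS)$.\eop

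For the opposite direction, we extract a uniform covering property from the weakest form of the converse, the one for singletons.

\begin{lm}\label{lattice}
Suppose that for every compact $B\subset X$ and every $a\in\cl\conv B$ there is a bounded set $C$ with $a+C\subset B+C$. Then for every continuous seminorm $p$ there are a continuous seminorm $q\geq p$ and a finite dimensional subspace $E$ such that
\[
\spn\{x_1,\dots,x_n\}\subset\mathbb{Z}x_1+\dots+\mathbb{Z}x_n+E+U_p\quad\text{for all }n\text{ and all }x_1,\dots,x_n\in U_q.
\]
\end{lm}

\pf Suppose that this fails for some $p$, and let $q_1\leq q_2\leq\dots$ define the topology of $X$. We choose inductively finite sets $B_j\ni0$, points $a_j\in\conv B_j$ and integers $k_j\geq1$ such that
\[
q_j\leq2^{-j}\ \text{ and }\ k_ip\leq2^{-j}\ \ (i<j)\ \text{ on }B_j,\qquad d_p(k_ja_j,\Lambda_j+E_j)>j.
\]
Here $\Lambda_j$ is the group generated by $B_j$ and $E_j=\spn\bigcup_{i<j}B_i$. This is possible because, after scaling, our assumption gives an arbitrarily small finite set $B_j\ni0$ and $y\in\spn B_j$ with $d_p(y,\Lambda_j+E_j)>j$. Adding an element of $\Lambda_j$ makes the coefficients of $y$ nonnegative, and then $y\in k_j\conv B_j$ for a large integer $k_j$.

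The set $B=\{\sum_jb_j\mid b_j\in B_j\}$ is compact, and $a=\sum_ja_j$ belongs to $\cl\conv B$. Take a bounded $C$ with $a+C\subset B+C$. By iteration, $k_ja$ is the sum of $k_j$ points of $B$ and one point of $C-C$. Expand $a$ and these $k_j$ points into their series. The terms with index less than $j$ lie in $E_j$, and those with index greater than $j$ have total seminorm $p$ at most $2\sum_{l>j}2^{-l}\leq1$. Therefore
\[
j<d_p(k_ja_j,\Lambda_j+E_j)\leq1+\sup p(C-C)
\]
for all $j$, which is impossible.\eop

We use three classical results.

(a) A nuclear Fr\'echet space is isomorphic to a closed subspace of $s^\N$, the space of double sequences $(x_{jk})_{j,k\geq1}$ for which all the seminorms $\sup_kk^r|x_{jk}|$ are finite (the K\=omura--K\=omura theorem, see \cite[Chapter 29]{MV}).

(b) The space $X$ is nuclear if for every $\alpha>0$ and every continuous seminorm $p$ there is a continuous seminorm $q$ such that $\inf_{\dim E\leq n}\sup_{x\in U_q}d_p(x,E)=O(n^{-\alpha})$ (Mityagin's criterion, see \cite[Chapter 9]{Pie}).

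(c) There is an absolute constant $c>0$ such that every bounded open symmetric convex set $U\subset\R^n$ contains $n$ vectors whose determinant is at least $(c\sqrt n)^n|U|$. Indeed, when the ellipsoid of minimal volume around $U$ is the unit ball, we have $|U|\leq(2\pi e/n)^{n/2}$, and the Dvoretzky--Rogers lemma \cite{DR} gives $n$ contact points with determinant at least $(n!/n^n)^{1/2}$.

\begin{thm}\label{main}
For a Fr\'echet space $X$, the following assertions are equivalent:

(i) $X$ is nuclear;

(ii) for every compact $B\subset X$ there is a compact convex set $C$ such that $B+C$ is convex;

(iii) for every compact $B\subset X$ there is a compact convex set $C$ such that, for all $A\subset X$ and all closed convex cones $K\subset X$,
\[
A+C\subset B+C+K\iff A\subset\cl\conv(B+K);
\]

(iv) for every compact $B\subset X$ and every $a\in\cl\conv B$ there is a bounded set $C$ such that $a+C\subset B+C$.
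\end{thm}

\pf (i)$\Rightarrow$(ii). By (a) and the last part of Remark \ref{basic}, we may suppose that $X=s^\N$. Put
\[
w_{jk}=2^{-k}+2\max_{x\in B}|x_{jk}|,\qquad M_{jk}=2^{j+1}k^2w_{jk},\qquad P=\prod_{j,k}[0,M_{jk}].
\]
For each $j$, the sequence $(M_{jk})_k$ is rapidly decreasing. Thus $P\subset s^\N$, and on $P$ the topology of $s^\N$ is that of coordinatewise convergence. Moreover, $\sum_{j,k}w_{jk}/M_{jk}=\pi^2/12<1$. After enumerating the pairs $(j,k)$, we get $C$ from (\ref{box}) and Proposition \ref{product}.

(ii)$\Rightarrow$(iii). By compactness, $\cl\conv(B+K)=\cl\conv B+K$. So one implication follows from (\ref{cvx}), and the other is Proposition \ref{law}.

(iii)$\Rightarrow$(iv). Take $A=\{a\}$ and $K=\{0\}$.

(iv)$\Rightarrow$(i). Fix a continuous seminorm $p_0$ and an integer $r\geq1$. Applying Lemma \ref{lattice} $r$ times and adding the resulting subspaces, we get $p_0\leq p_1\leq\dots\leq p_r$ and one finite dimensional subspace $E_0$ which works for every pair $(p,q)=(p_l,p_{l+1})$. Write $U_l=U_{p_l}$. Inductively, put
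\[
\delta_n=\sup_{x\in U_r}d_{p_0}(x,E_{n-1})\leq1.
\]
If some $\delta_n$ is zero, the estimate in (b) is trivial for $p_0$. Otherwise, by the Hahn--Banach theorem, choose $x_n\in U_r$ and $f_n\in X^*$ with $|f_n|\leq p_0$, $f_n=0$ on $E_{n-1}$ and $f_n(x_n)>\delta_n/2$. Put $E_n=E_{n-1}+\R x_n$. The sequence $(\delta_n)$ is nonincreasing.

Fix $n$ and let $f=(f_1,\dots,f_n)$. The matrix $(f_i(x_j))$ is triangular and invertible, so each $f(U_l)$ is an open symmetric convex subset of $[-1,1]^n$. Since $f(U_r)$ contains the points $\pm f(x_j)$,
\[
|f(U_r)|\geq\frac{2^n}{n!}\prod_{j=1}^n\frac{\delta_j}{2}\geq\Big(\frac{\delta_n}{n}\Big)^n.
\]
For $l<r$, apply (c) to $f(U_{l+1})$ and let $\Lambda$ be the lattice generated by the $n$ vectors obtained. As $f(E_0)=\{0\}$, Lemma \ref{lattice} gives $\R^n=\Lambda+f(U_l)$. Consequently,
\[
|f(U_l)|\geq\det\Lambda\geq(c\sqrt n)^n|f(U_{l+1})|.
\]
Combining these inequalities with $|f(U_0)|\leq2^n$, we get $\delta_n\leq2c^{-r}n^{1-r/2}$. Since $\dim E_{n-1}=\dim E_0+n-1$ and $r$ is arbitrary, $X$ is nuclear by (b).\eop

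\begin{rmk}
In a nuclear Fr\'echet space, such as $\R^\N$, $C^\infty[0,1]$ or the Schwartz space, closed bounded sets are compact, so (ii) and (iii) apply to all of them. Notice also that the necessity part uses the cone $\{0\}$. We make no claim of necessity for a single prescribed nontrivial cone.
\end{rmk}

\section{Sharp converse laws on normed vector spaces}

An infinite dimensional Banach space is never nuclear, so there the converse can hold only for sufficiently thin compact sets. To identify them we need the following counterpart of Theorem \ref{upper}. The convexifiers it excludes need not be convex.

\begin{thm}\label{lower}
Let $P,Q\subset\R^n$ be convex bodies. If every finite subset of $Q\times[0,1]$ has a convexifier contained in $P\times\R$, then $\ch(Q,P)\leq1$.
\end{thm}

\begin{rmk}
The threshold is exact. We have $\ch(Q\times[0,1],P\times[0,M])\leq\ch(Q,P)+M^{-1}$. So, by Theorem \ref{upper}, the hypothesis above holds whenever $\ch(Q,P)<1$.
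\end{rmk}

The proof takes three lemmas, in which the hypothesis of Theorem \ref{lower} is assumed. By an affine change of the last coordinate, it holds for all finite subsets of $Q\times\R$.

Let $\PD$ be the set of symmetric positive definite $n\times n$ matrices. Let $\rho_\delta\geq0$ be a smooth function of integral $1$ supported in the ball of radius $\delta$ around $0$. We consider three classes of maps on $\R^n$:

\begin{itemize}
\item $\Phi$ consists of the $C^2$ functions $\varphi$ with $\nabla\varphi\in\inte Q$ and $\nabla^2\varphi\in\PD$ everywhere;
\item $\Psi$ consists of the finite convex functions $\psi$ with $\psi(0)=0$ and all subgradients in $P$;
\item $\Sigma$ consists of the continuous compactly supported maps with values in $\PD\cup\{0\}$.
\end{itemize}

The set $\Psi$ is convex, and it is compact for locally uniform convergence. For $\psi\in\Psi$, the Hessian $\nabla^2\psi$ is a positive semidefinite matrix of measures. For $\sigma\in\Sigma$, the quantity $\langle\sigma,\psi\rangle=\int\tr(\sigma\,\nabla^2\psi)$ is affine and continuous in $\psi\in\Psi$. We call a lower semicontinuous function $W:\PD\times\PD\to(0,\infty]$ \emph{admissible} if
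\begin{equation}
\int_{\{\sigma\neq0\}}W(\nabla^2\varphi(u),\sigma(u))\,du\leq\max_{\psi\in\Psi}\langle\sigma,\psi\rangle,\quad\forall\varphi\in\Phi,\ \forall\sigma\in\Sigma.\label{adm}
\end{equation}
For $H,S\in\PD$, let $\gamma_1\geq\dots\geq\gamma_n>0$ be the eigenvalues of $HS$. We first obtain one admissible function from simplices, and then we improve it by making $\varphi$ and $\sigma$ oscillate.

Recall that the Monge--Amp\`ere measure of a finite convex function $\alpha$ on $\R^m$ is $\MA(\alpha)(E)=|\partial\alpha(E)|$. For finite convex $\alpha,\beta$, the measure $\MA(\alpha+t\beta)$ is a polynomial in $t\geq0$. Its coefficients are nonnegative measures, and they are vaguely continuous under locally uniform convergence of $\alpha$ and $\beta$ (see \cite{PR}). Let $\MA'(\alpha,\beta)$ be the coefficient of $t$. Then
\begin{equation}
\MA'(\alpha,\beta)(\{y\})=\Per_{\partial\beta(y)}(\partial\alpha(y)).\label{atom}
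\end{equation}
If $\alpha$ is $C^2$ with invertible Hessian, then $\MA(\alpha)=\det\nabla^2\alpha\,dy$, and mollifying $\beta$ shows that $\MA'(\alpha,\beta)=\det\nabla^2\alpha\cdot\tr((\nabla^2\alpha)^{-1}\nabla^2\beta)$.

\begin{lm}\label{base}
The function $W_0(H,S)=\max_{1\leq m\leq n}m^2\gamma_m$ is admissible.
\end{lm}

\pf \emph{Step 1.} Let $V$ be the vertex set of an $m$-dimensional simplex $\Delta\subset\R^m$, and let $C$ be a compact convexifier of $V$. We claim that
\begin{equation}
\Per_{\conv C}(\Delta)\geq m^2|\Delta|.\label{simplex}
\end{equation}
We may suppose that $V$ consists of $0$ and the coordinate vectors, and that every coordinate has minimum $0$ on $C$. The set $C+\mathbb{Z}^m$ is stable under addition of $\Delta$ and of $\mathbb{Z}^m$, so it equals $\R^m$. Thus, for $0<\varepsilon<1$, $C$ contains a point congruent to $(1-\varepsilon,\dots,1-\varepsilon)$ modulo $\mathbb{Z}^m$. Its coordinates are at least $1-\varepsilon$, whence $h_C(1,\dots,1)\geq m$. Summing over the facets of $\Delta$, we get $\Per_{\conv C}(\Delta)=h_C(1,\dots,1)/(m-1)!\geq m^2/m!$, which is (\ref{simplex}).

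\emph{Step 2.} Fix $\varphi\in\Phi$. By a slice we mean an injective affine map $\iota(y)=u_0+Ly$ from some $\R^m$, $1\leq m\leq n$, to $\R^n$. Using tangent planes of $\varphi$, choose finite sets $B_j\subset\inte Q\times\R$ such that $\varphi_j=h_{B_j}(\cdot,1)$ converges locally uniformly to $\varphi$. For each slice, the linear map
\[
(x,s)\mapsto(L^Tx,\,s+\langle u_0,x\rangle)
\]
is onto $\R^{m+1}$. After a small generic perturbation of $B_j$, we may therefore suppose that, for each of the countably many slices with rational coefficients, this map sends any $m+2$ distinct points of $B_j$ to affinely independent points.

Let $C_j\subset P\times\R$ be a compact convexifier of $B_j$. After a translation in the last coordinate, $\psi_j=h_{C_j}(\cdot,1)$ belongs to $\Psi$. Passing to a subsequence, $\psi_j\to\psi\in\Psi$.

Take a rational slice $\iota$, a point $y\in\R^m$, and $w=(\iota(y),1)$. Let $V$ and $C$ be the images of $B_j^w$ and $C_j^w$ under $(x,s)\mapsto L^Tx$. Then
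\[
\partial(\varphi_j\circ\iota)(y)=\conv V,\qquad\partial(\psi_j\circ\iota)(y)=\conv C.
\]
Taking maximizers of $\langle w,\cdot\rangle$ in $\conv B_j+C_j=B_j+C_j$ shows that $C$ is a convexifier of $V$. By genericity, $V$ has at most $m+1$ points. So either $|\conv V|=0$ or Step 1 applies. Since $\MA(\varphi_j\circ\iota)$ is purely atomic, (\ref{atom}) gives
\[
\MA'(\varphi_j\circ\iota,\psi_j\circ\iota)\geq m^2\MA(\varphi_j\circ\iota).
\]
We let $j\to\infty$ and then approximate an arbitrary slice by rational ones. This yields, for every slice, the inequality of measures
\begin{equation}
\tr\Big(\big(L^T\nabla^2\varphi(\iota(y))L\big)^{-1}\nabla^2(\psi\circ\iota)\Big)\geq m^2\,dy.\label{slice}
\end{equation}

\emph{Step 3.} Fix $\sigma\in\Sigma$ and $0<\varepsilon<1$. Choose $\delta>0$ such that $\nabla^2\varphi(v)\succeq(1-\varepsilon)\nabla^2\varphi(u)$ whenever $\sigma(u)\neq0$ and $\|v-u\|<2\delta$. For such a point $u$, put
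\[
H=\nabla^2\varphi(u),\qquad S=\sigma(u),\qquad G=\nabla^2(\psi*\rho_\delta)(u).
\]
Write $S=\sum_i\gamma_iv_iv_i^T$, where the $v_i$ are orthonormal for the inner product defined by $H$. Let $L$ have the columns $v_1,\dots,v_m$, so that $L^THL$ is the identity. By (\ref{slice}), for every $u_0$ the Laplacian of $y\mapsto\psi(u_0+Ly)$ is at least $(1-\varepsilon)m^2$ on the set where $\|u_0+Ly-u\|<2\delta$. Averaging over $u_0$ with the weight $\rho_\delta(u-u_0)$, we get $\tr(L^TGL)\geq(1-\varepsilon)m^2$. Hence
\[
\tr(SG)\geq\gamma_m\tr(L^TGL)\geq(1-\varepsilon)m^2\gamma_m
\]
for every $m$. Up to an additive constant, $\psi*\rho_\delta\in\Psi$. Integrating in $u$ and letting $\varepsilon\downarrow0$ proves (\ref{adm}).\eop

Call a pair of symmetric matrices $Z=(s\xi\xi^T,R)$ a \emph{direction} if $s\in\R$, $\xi\in\R^n\setminus\{0\}$ and $R\xi=0$. For $Y\in\PD\times\PD$, put
\[
W^\sharp(Y)=\sup\big\{\lambda W(Y+(1-\lambda)Z)+(1-\lambda)W(Y-\lambda Z)\big\}.
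\]
The supremum is over all $\lambda\in(0,1)$ and all directions $Z$ for which both arguments lie in $\PD\times\PD$. Clearly $W^\sharp\geq W$, and $W^\sharp$ is lower semicontinuous when $W$ is.

\begin{lm}\label{lam}
If $W$ is admissible, then so is $W^\sharp$.
\end{lm}

\pf Take $\varphi\in\Phi$ and $\sigma\in\Sigma$. Put $Y=(\nabla^2\varphi,\sigma)$ on the open set $\Omega=\{\sigma\neq0\}$, and let $a<\int_\Omega W^\sharp(Y)$. Choose a continuous function $\eta$, compactly supported in $\Omega$, with $0\leq\eta<W^\sharp(Y)$ and $\int\eta>a$. By lower semicontinuity, the support of $\eta$ is covered by finitely many closed cubes $U_i\subset\Omega$ with disjoint interiors, on each of which one pair $\lambda_i$, $Z_i=(s_i\xi_i\xi_i^T,R_i)$ is allowed in the definition of $W^\sharp(Y)$ and gives a value greater than $\eta$.

Let $\chi_i$ be a smooth cutoff with values in $[0,1]$, compactly supported in $\inte U_i$. Let $\theta_i$ be a mollification of the $1$-periodic function equal to $1-\lambda_i$ on $[0,\lambda_i)$ and to $-\lambda_i$ on $[\lambda_i,1)$. By Fatou's lemma, these can be chosen so that
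\begin{equation}
\sum_i\int_{U_i}\int_0^1W\big(Y(u)+\chi_i(u)\theta_i(\tau)Z_i\big)\,d\tau\,du>a.\label{young}
\end{equation}
Since $\theta_i$ has mean zero, $\theta_i=\Theta_i''$ for a periodic function $\Theta_i$. Define
\[
\varphi_k(u)=\varphi(u)+k^{-2}\sum_is_i\chi_i(u)\Theta_i(k\langle\xi_i,u\rangle),\qquad
\sigma_k(u)=\sigma(u)+\sum_i\chi_i(u)\theta_i(k\langle\xi_i,u\rangle)R_i.
\]
On $U_i$ we have $\nabla\varphi_k=\nabla\varphi+O(k^{-1})$ and
\[
(\nabla^2\varphi_k,\sigma_k)=Y+\chi_i\theta_i(k\langle\xi_i,\cdot\rangle)Z_i+O(k^{-1}),
\]
where the main term stays in a compact subset of $\PD\times\PD$. Thus $\varphi_k\in\Phi$ and $\sigma_k\in\Sigma$ for large $k$. Write $W$ as an increasing limit of bounded Lipschitz functions and apply periodic averaging to each of them. By (\ref{young}),
\[
\liminf_k\int_\Omega W(\nabla^2\varphi_k,\sigma_k)>a.
\]
On the other hand, integrate by parts twice. As $R_i\xi_i=0$, all terms containing derivatives of $\theta_i$ vanish, and
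\[
\langle\sigma_k,\psi\rangle-\langle\sigma,\psi\rangle=\sum_i\int\psi(u)\,\theta_i(k\langle\xi_i,u\rangle)\tr\big(R_i\nabla^2\chi_i(u)\big)\,du.
\]
This tends to $0$ uniformly on the compact set $\Psi$. The admissibility of $W$, applied to $(\varphi_k,\sigma_k)$, now gives $a\leq\max_{\psi\in\Psi}\langle\sigma,\psi\rangle$.\eop

\begin{lm}\label{fid}
The function $W_*(H,S)=(\sqrt{\gamma_1}+\dots+\sqrt{\gamma_n})^2$ is admissible.
\end{lm}

\pf Put $W_{k+1}=W_k^\sharp$ and $W=\sup_kW_k$. By Lemmas \ref{base} and \ref{lam} and monotone convergence, $W$ is admissible, so it suffices to show that $W\geq W_*$. We have $W^\sharp=W$, that is, $W$ is concave along every direction.

For invertible $L$, the map $(H,S)\mapsto(LHL^T,L^{-T}SL^{-1})$ preserves $W_0$ and the set of directions, hence it preserves $W$. In the same way, $W(H,tS)=tW(H,S)$ for $t>0$. Thus $W(H,S)=w(\kappa)$, where $\kappa_i=\sqrt{\gamma_i}$ and $w$ is symmetric, lower semicontinuous and homogeneous of degree $2$ on $(0,\infty)^n$.

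For $c>d>0$, positive $\kappa_3,\dots,\kappa_n$ and $t>d^2/c^2$, consider the positive definite matrices
\[
H_t=\begin{pmatrix}tc&d\\ d&c\end{pmatrix}\oplus\diag(\kappa_3,\dots,\kappa_n),\qquad
S_t=\begin{pmatrix}c&d\\ d&tc\end{pmatrix}\oplus t\diag(\kappa_3,\dots,\kappa_n).
\]
The pair $(H_t,S_t)$ moves along a direction, with $\xi$ the first coordinate vector. The eigenvalues of $H_tS_t$ are $t(c\pm d/\sqrt t)^2,t\kappa_3^2,\dots,t\kappa_n^2$. So, with $g(x)=w(c+x,c-x,\kappa_3,\dots,\kappa_n)$, the function $t\mapsto tg(d/\sqrt t)$ is concave. Comparing its value at $t=1$ with those at $t=d^2/d_1^2$ and $t=d^2/d_2^2$, we obtain
\begin{equation}
g(d)\geq\min\{g(d_1),g(d_2)\}\label{quasi}
\end{equation}
whenever $0<d_1<d<d_2<c$. By lower semicontinuity, this holds for $d_1=0$ as well.

Fix $T>0$ and $0<\delta<T/n$. We claim that $w(\kappa)\geq(T-n\delta)^2$ whenever $\sum_i\kappa_i=T$ and all $\kappa_i\geq\delta$. Call the entries greater than $\delta$ active. Let $m\geq1$ be their number and $\mu$ their mean. We use induction on $m$ and, for fixed $m$, on the number of active entries different from $\mu$.

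If all active entries equal $\mu$, then $W\geq W_0$ gives $w(\kappa)\geq(m\mu)^2\geq(T-n\delta)^2$. Otherwise, after a permutation, $\kappa_1=c+d>\mu>\kappa_2=c-d>\delta$. Apply (\ref{quasi}) with $d_1=|\mu-c|$ and $d_2=c-\delta$. Replacing $d$ by $d_2$ decreases $m$. Replacing $d$ by $d_1$ preserves $m$ and $\mu$ and makes at least one more entry equal to $\mu$. The claim follows, and letting $\delta\downarrow0$ gives $W\geq W_*$.\eop

\noindent\textbf{Proof of Theorem \ref{lower}. }Take $\varphi(u)=\log\int_Q\exp\langle u,x\rangle\,dx$. Its gradient and its Hessian $H(u)$ are the mean and the covariance of the probability density on $Q$ proportional to $\exp\langle u,\cdot\rangle$. Thus $\varphi\in\Phi$ and, as is well known, $\nabla\varphi(\R^n)=\inte Q$. Put $\omega_\delta=\exp(\delta\operatorname{diam}Q)$. If $\|v-u\|\leq\delta$, the ratio of the two densities is at least $\omega_\delta^{-1}$, whence $H(v)\succeq\omega_\delta^{-1}H(u)$.

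Reducing to the case where $H$ is the identity and using the Cauchy--Schwarz inequality, we see that
\[
W_*(H,S)=\min_{G\in\PD}\tr(SG)\tr(G^{-1}H).
\]
So $W_*$, extended by $W_*(H,0)=0$, is concave in $S$, and it is increasing and homogeneous in $H$. The function $\langle\sigma,\psi\rangle-\int W_*(H(u),\sigma(u))\,du$ is therefore convex in $\sigma\in\Sigma$, and it is affine and continuous in $\psi$ on the compact convex set $\Psi$. By Lemma \ref{fid} and the minimax theorem \cite{Fan}, there is one $\psi\in\Psi$ for which it is nonnegative for all $\sigma\in\Sigma$.

Put $\beta=\psi*\rho_\delta$ and $G=\nabla^2\beta$. The choice $\sigma=\rho_\delta(u-\cdot)S$ gives
\[
\tr(SG(u))\geq\omega_\delta^{-1}W_*(H(u),S),\quad\forall u\in\R^n,\ \forall S\in\PD.
\]
Since $W_*(H,S)\geq\tr(SH)$, the matrix $G(u)$ is positive definite. Taking $S=G^{-1}HG^{-1}$, for which $W_*(H,S)=(\tr(G^{-1}H))^2$, we obtain
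\begin{equation}
\tr(G^{-1}H)\leq\omega_\delta\quad\text{on }\R^n.\label{J}
\end{equation}
By \cite[Theorems 16.4 and 26.5]{Roc}, $D=\cl\nabla\beta(\R^n)$ is a convex body and, for $t\geq0$, the map $\nabla(\beta+t\varphi)$ is a diffeomorphism of $\R^n$ onto $\inte(D+tQ)$. Also $D\subset P$. From (\ref{J}),
\[
|D+tQ|=\int\det(G+tH)\leq\int\det G\cdot\exp\big(t\tr(G^{-1}H)\big)\leq\exp(t\omega_\delta)\,|D|.
\]
Hence $\ch(Q,P)\leq\omega_\delta$, and we let $\delta\downarrow0$.\eop

The left side of (\ref{J}) is the real form of the operator in Donaldson's $J$-equation \cite{Don}, which suggested this approach. No result on that equation is used.

We can now describe the situation in a Banach space. By Remark \ref{basic}, there is no loss in replacing the space by the closed span of the set under study.

\begin{thm}\label{banach}
Let $X$ be an infinite dimensional Banach space and let $Q\subset X$ be a symmetric compact convex set with dense span. Put
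\[
\ch(Q)=\sup\big\{\ch(f(Q),\cl f(D_X))\mid n\geq1,\ f:X\to\R^n\text{ linear, continuous and onto}\big\}.
\]
Then every compact subset of $Q$ has a convexifier if and only if $\ch(Q)<\infty$. In this case, each of them has a closed convex convexifier contained in $2\ch(Q)D_X$.
\end{thm}

\pf Suppose that $r=\ch(Q)<\infty$; clearly $r>0$. Since $X$ is separable, there is a linearly independent sequence $(f_k)\subset X^*$ whose span contains a sequence $(g_l)$ with $\|x\|=\sup_lg_l(x)$ for all $x$. Consider the continuous injection $J=(f_k):X\to\R^\N$ and the compact convex set $P=\cl J(rD_X)$. For a compact $B\subset Q$, Proposition \ref{product} gives a compact convex convexifier $C\subset P$ of $J(B)$. For $c\in C$, the closed convex set $J^{-1}(C-c)$ satisfies (\ref{cvx}), by Remark \ref{basic}. Each $g_l$ is the composition of $J$ with a continuous linear functional on $\R^\N$, and this functional is bounded in absolute value by $r$ on $P$. Hence $J^{-1}(C-c)\subset2rD_X$.

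Conversely, suppose that every compact subset of $Q$ has a convexifier. We claim that, for some $r>0$, every finite subset of $Q$ has one in $rD_X$. Otherwise there are finite sets $B_j\subset2^{-j}Q$, $j\geq1$, with no convexifier in $jD_X$. The set $B=\sum_jB_j\subset Q$ is compact, and $\sum_j\conv B_j\subset\cl\conv B$. Let $C$ be a convexifier of $B$ and put $C_j=C+\sum_{i\neq j}\conv B_i$. Then
\[
\conv B_j+C_j\subset\cl\conv B+C\subset B+C\subset B_j+C_j.
\]
Since all the $C_j$ lie in the bounded set $C+Q$, this is a contradiction.

Now let $f:X\to\R^n$ be as in the statement. Consider finitely many points $(f(x_i),s_i)$ with $x_i\in Q$ and $s_i\in[0,1]$. As $Q$ absorbs its infinite dimensional span, there is $x_0\in Q\cap\ker f$ outside the span of the $x_i$. Choose $f_0\in X^*$ with $f_0(x_0)=1$ which vanishes at these $x_i$. The finite set $\{x_i+s_ix_0\}\subset2Q$ has a convexifier in $2rD_X$. Its image under $(f,f_0)$ is a convexifier of $\{(f(x_i),s_i)\}$ contained in $2r\cl f(D_X)\times\R$. By Theorem \ref{lower}, $\ch(f(Q),\cl f(D_X))\leq2r$.\eop

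For ellipsoids the condition becomes explicit.

\begin{thm}\label{hilbert}
Let $\lambda_k>0$, $\lambda_k\to0$, and let $Q=\{(\lambda_kx_k)_k\mid x\in D_{\ell^2}\}\subset\ell^2$. The following assertions are equivalent:

(i) $\sum_k\lambda_k<\infty$;

(ii) for every compact $B\subset Q$ there is a compact convex $C\subset\ell^2$ such that $B+C$ is convex;

(iii) every compact subset of $Q$ has a convexifier.
\end{thm}

\pf Let $D_n$ be the Euclidean unit ball of $\R^n$ and $T=\diag(\lambda_1,\dots,\lambda_n)$, so that $\pi_nQ=TD_n$. We show that
\begin{equation}
\tr T\leq\ch(TD_n,D_n)\leq4\tr T.\label{ell}
\end{equation}
The first inequality follows from (\ref{trace}). For the second, suppose by homogeneity that $\tr T=1$. Let $\gamma$ be the centered Gaussian density with covariance $T$, and put $g(x)=(2-\|x\|)_+\gamma(x)$. Since $T\nabla\gamma(x)=-x\gamma(x)$ and $\|T\|\leq1$, we have
\[
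\|T\nabla g(x)\|\leq\big((2-\|x\|)_+\|x\|+1\big)\gamma(x)\leq2\gamma(x)\ \text{ a.e.},\qquad\int g\geq2-\int\|x\|\gamma(x)\,dx\geq1.
\]
The function $g$ is Lipschitz and log-concave, so the sets $\{g\geq t\}$, $0<t<\max g$, are convex bodies in $2D_n$. The coarea formula gives
\[
\ch(TD_n,2D_n)\int g\leq\int_0^{\max g}\Per_{TD_n}(\{g\geq t\})\,dt=\int\|T\nabla g\|\leq2,
\]
and (\ref{ell}) follows.

The implication (ii)$\Rightarrow$(iii) is clear, and (iii)$\Rightarrow$(i) follows from Theorem \ref{banach} and (\ref{ell}). Assume (i). The first part of the proof of Theorem \ref{banach} uses only the maps $(f_1,\dots,f_n)$, and here the $f_k$ can be the coordinate functionals. By (\ref{ell}), every compact subset of an ellipsoid with summable semiaxes thus has a convex convexifier. Write $\lambda_k=\alpha_k\lambda_k'$ with $0<\alpha_k\to0$ and $\sum_k\lambda_k'<\infty$. A compact set $B\subset Q$ is the image, under the compact operator $L=\diag(\alpha_k)$, of a compact subset $B'$ of the ellipsoid with semiaxes $\lambda_k'$. If $C'$ is a convex convexifier of $B'$, then $C=\cl L(C')$ satisfies (ii).\eop

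\begin{examp}
For boxes in $\R^\N$ the answer is exact. Given numbers $M_k>0$, every compact subset of $[0,1]^\N$ has a convexifier in $\prod_k[0,M_k]$ if and only if $\sum_kM_k^{-1}\leq1$. Sufficiency follows from (\ref{box}) and Proposition \ref{product}. For necessity, project on the first $n+1$ coordinates and apply Theorem \ref{lower}, and then (\ref{trace}) with $T=\diag(M_1^{-1},\dots,M_n^{-1})$.
\end{examp}

\section{Some applications}

The embedding approach to set optimization represents sets by elements of a vector space, in such a way that sums are preserved. It is normally restricted to convex sets (see \cite{Rad} and \cite[Section 3]{DF}). Theorem \ref{main} tells us when no additive representation can distinguish a compact set from its closed convex hull. Denote by $\mathcal{K}(X)$ the semigroup of nonempty compact subsets of $X$.

\begin{pr}
If $X$ is nuclear, then every additive map $\Theta$ from $\mathcal{K}(X)$ to an abelian group satisfies
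\[
\Theta(B)=\Theta(\cl\conv B),\quad\forall B\in\mathcal{K}(X).
\]
If $X$ is not nuclear, then this fails for some additive map $\Theta:\mathcal{K}(X)\to\R$.
\end{pr}

\pf In the nuclear case, apply $\Theta$ to the equality $B+C=\cl\conv B+C$ given by Theorem \ref{main}.

Otherwise, assertion (iv) of that theorem fails, so some compact set $B$ has no convexifier. Put $Q=\cl\conv B$. In the Grothendieck group of $\mathcal{K}(X)$, two sets have the same class exactly when they become equal after the addition of a compact set. Suppose that $k[Q]=k[B]$ for some integer $k\geq1$. Then, for some compact $C$,
\[
Q+(k-1)Q+C=\underbrace{B+\dots+B}_{k\text{ terms}}+C\subset B+(k-1)Q+C,
\]
so $(k-1)Q+C$ is a convexifier of $B$, which is a contradiction. Thus $[Q]-[B]$ has infinite order. Since $\R$ is divisible, there is a homomorphism of the group to $\R$ which equals $1$ at this element.\eop

The invariance of the excess and of the Fr\'echet subdifferential under the addition of a set is proved in \cite[Propositions 3.2 and 3.10]{DF} under convexity assumptions. We now describe what happens without them. From here on, $X$ is a Banach space.

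\begin{pr}\label{excess}
Let $A,B,C\subset X$, with $B$ compact and $C$ $K$-bounded. Then
\[
e(A+C,B+C+K)\geq e(A,\cl\conv B+K),
\]
and equality holds if $C$ is a convexifier of $B$.
\end{pr}

\pf Put $Q=\cl\conv B$. If $\alpha>e(A+C,B+C+K)$, then $A+C\subset(B+\alpha D_X)+C+K$. By Proposition \ref{law}, $A\subset\cl(Q+\alpha D_X+K)$, whence $e(A,Q+K)\leq\alpha$. If $C$ is a convexifier, then $B+C=Q+C$, and the inequality $e(A+C,Q+C+K)\leq e(A,Q+K)$ is obvious.\eop

Let $Z$ be a normed vector space and let $F:Z\rightrightarrows X$ have nonempty values. According to \cite{DS}, the Fr\'echet subdifferential $\widehat\partial F(\overline z)$ consists of the bounded linear operators $T:Z\to X$ such that
\[
e\big(F(z)+K,\,F(\overline z)+K+T(z-\overline z)\big)=o(\|z-\overline z\|)\quad\text{as }z\to\overline z.
\]

\begin{pr}
Suppose that $F(\overline z)$ is compact. Then, for every $K$-bounded set $C$,
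\[
\widehat\partial(F(\cdot)+C)(\overline z)\subset\widehat\partial(\cl\conv F(\cdot))(\overline z),
\]
and equality holds if $C$ is a convexifier of $F(\overline z)$. In particular, if $X=\ell^2$ and $F(\overline z)$ lies in an ellipsoid with summable semiaxes, then equality holds for a compact convex set $C$ which depends only on $F(\overline z)$.
\end{pr}

\pf Apply Proposition \ref{excess} to $B=F(\overline z)$ and $A=F(z)+K-T(z-\overline z)$. The distance to $\cl\conv B+K$ is a continuous convex function. Hence $e(A,\cl\conv B+K)$ does not change when $F(z)$ is replaced by $\cl\conv F(z)$. This proves the first two assertions, and the last one follows from Theorem \ref{hilbert}.\eop

\end{document}
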